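# Subspace Recovery from Anonymous Data with Non-isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duchi, Feldman, Hu and Talwar showed that two data points per user remove the effect of non-isotropic noise on principal component analysis (PCA). Their estimator must know which points belong to the same user, and anonymization erases this information. We ask what can be recovered when the users are divided into cohorts and the points of each cohort are shuffled together. For Gaussian noise with unknown covariance and $2\le m\le d$ points per user in $\mathbb R^d$, we determine the minimax error for arbitrary cohort sizes and noise levels, up to factors depending only on the subspace dimension $k$. A polynomial-time estimator attains it.

Let $s^2$ be one plus the ratio of signal variance to noise variance. For bounded $s$, a cohort of any size is worth only a constant number of users. For large $s$, cohorts of size up to $s^{k+2}\log^{k/2}s$ cost only a constant factor, although linking a user's points already becomes impossible beyond size $s^k$. If all points are shuffled together, the error has a positive floor, whose order we identify. Given at least three cohorts of equal size, the same rate holds up to logarithms for user-dependent sub-Gaussian noise.

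## 1 Introduction

We study subspace recovery when each of many users contributes several noisy data points, but the analyst cannot tell which points came from the same user. Federated systems create this situation on purpose. They strip identifiers from reports and shuffle them, so that the reports of one person cannot be assembled into a profile [3]. What remains is at most a coarse label, such as the batch of users that a report came from. We call such a batch a *cohort*.

With spherical noise, identities are not needed for consistency, since ordinary PCA ignores them. With non-isotropic noise they matter. Consider the following example from [9]. User $i$ has mean $\mu_i\sim N(0,\sigma^2uu^\top)$ for an unknown unit vector $u$, and reports $x_{ij}=\mu_i+z_{ij}$ with $z_{ij}\sim N(0,\sigma^2(I-uu^\top)+\alpha^2I)$. Each point has a spherical distribution, so it says nothing about $u$. The remedy in [9] rests on the identity $\mathbb E[x_{i1}x_{i2}^\top]=\sigma^2uu^\top$. After shuffling, the product $x_{i1}x_{i2}^\top$ cannot be formed. The empirical distribution of a large cohort tends to the same spherical law for every $u$, and only its fluctuations carry information.

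How much of the value of repeated samples survives? One could treat each cohort of $K$ users as a single user, which divides the sample size by $K$. One could also try to reconstruct the links, which requires the users of a cohort to be well separated. We show that the first method is optimal at bounded signal-to-noise ratio, and that at high signal-to-noise ratio neither method suffices.

### 1.1 Our contributions

There are $n$ users with $m\ge2$ points each. Their means are Gaussian with variance $\sigma^2$ on an unknown $k$-dimensional subspace of $\mathbb R^d$. The noise has variance at most $\eta^2$ in every direction. The cohorts have sizes $K_1,\dots,K_G$. Define
$$s^2=1+\frac{\sigma^2}{\eta^2},\qquad \gamma=\Big(\frac{\eta^2}{\sigma^2m}+\frac{\eta^4}{\sigma^4m^2}\Big)^{-1},\qquad \epsilon_0=\sqrt{\frac d{n\gamma}}.$$
When identities are known, the optimal error is of order $\min\{1,\epsilon_0\}$ [9]. The effect of anonymity is captured by
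$$\nu(K)=\min\Big\{K,\ s^k\log^{k/2}\Big(e+\frac K{s^k}\Big),\ s^{2k}\Big\},\qquad N=\sum_{g=1}^G\nu(K_g),\qquad \epsilon_1=\frac1s\sqrt{\frac d{N\gamma}}.$$

**Gaussian Noise: Upper Bounds.** Let $\theta$ be the maximum principal angle between the estimate and the true subspace. For Gaussian noise with unknown covariance, we give a polynomial-time estimator with
$$\sin\theta\lesssim\epsilon_0+\min\{s^{-2},\epsilon_1\}\tag{1}$$
(Corollary 3.4). Here $s^{-2}$ is the bias of ordinary PCA. For the purpose of removing this bias, a cohort of $K$ users is worth $\nu(K)$ identified users. The estimator makes no attempt to link points, and it works even with a single cohort.

**Gaussian Noise: Lower Bounds.** No estimator improves on (1), capped at one, by more than a constant factor (Theorem 3.5). The matching bounds have the following consequences.

- If $s=O(1)$, the optimal error is $\min\{1,\sqrt{d/(G\gamma)}\}$, whatever the cohort sizes.
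- If $\epsilon_0\ll s^{-2}$, the rate $\epsilon_0$ is attainable exactly when $N\gtrsim n/s^2$. For cohorts of a common size $K$, this means $K\lesssim s^{k+2}\log^{k/2}(2s)$. It also suffices that $n/s^2$ users keep their identities while all the others share one cohort.
- With a single cohort and large $s$, the optimal error as $n\to\infty$ has order $\min\{s^{-2},\,s^{-k-2}\sqrt{d/m}\}$. In particular, consistency is impossible.
- If the noise variance is of order $\eta^2$ in every direction and $K\gg s^k$, an attacker has vanishing probability of linking a given point to another point of the same user (Corollary 3.7). So for $s^k\ll K\lesssim s^{k+2}$, the points are unlinkable and the rate is unchanged.

**Sub-Gaussian Noise.** We then allow the noise considered in [9], whose distribution may depend on the user, the user's mean and the sample index. For i.i.d. users in at least three cohorts of equal size, with $m\le d$, a second estimator attains (1) up to a factor $\log^{1+k/2}(nm)$ in $\epsilon_1$ (Theorem 4.1).

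All constants depend on $k$, and we do not optimize this dependence. For Gaussian noise, the upper bound leaves out one regime: $m>d$ with both $s$ and $G$ bounded.

### 1.2 Related Work

The model with known identities and the rate $\epsilon_0$ are due to Duchi, Feldman, Hu and Talwar [9]. The bias of PCA under non-isotropic noise is analyzed in [19]. Later sharp rates for shared subspaces [15, 5] also assume that the samples are grouped by user.

Two samples whose pairing has been lost are called a *broken sample* [7, 8]. For a known joint law, Bai and Hsing [1] and Jiao, Wu and Xu [13] characterize when the dependence can be detected. Their results show that the information in a broken sample can stay bounded as its size grows, and that detection can be much easier than matching. In our notation, the threshold for almost exact matching is $K\asymp s^k$ [14, 20]. The closest work on estimation is by Bi, Schmitzer and Stier [2], who obtain a rate in the number of batches that is uniform in the batch size. These papers treat pairs. We allow any number of points per user and a high-dimensional nuisance covariance, and we obtain matching bounds jointly in $d$, $m$, the noise level and the cohort sizes.

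Han and Niles-Weed [12] give general bounds for shuffled observations. These grow exponentially with a $\chi^2$ capacity, which is too fast to give our rate for large $s$. Our lower bound instead uses an exchangeable pair in the sense of Stein [17]. Swapping two observations is also central to the work of Greenshtein and Ritov [11] on compound decisions, and hiding one report among similar ones underlies privacy amplification by shuffling [10].

Our estimators borrow three ideas. Treating a cohort as one individual is familiar from pseudo-panels [6]. Removing an unknown Gaussian covariance by Stein's identity is the basis of non-Gaussian component analysis [4]. Measuring an excess of close pairs is standard for spatial point processes [16].

### 1.3 Paper Organization

Section 2 defines the model. Section 3 gives the upper and lower bounds for Gaussian noise, and Section 4 treats sub-Gaussian noise. The longer proofs are in the appendices.

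## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The constants $c,C$, and those hidden by $\lesssim$ and $\asymp$, depend only on $k$. An event is *likely* if its probability is at least $0.999$. For instance, $\mathbb EX^2\lesssim t^2$ makes $|X|\lesssim t$ likely. Each proof intersects fewer than one hundred likely events.

**Anonymous data.** Let $\Gamma\subset\mathbb R^d$ have dimension $k<d$ and orthogonal projector $P$. User $i$ has mean $\mu_i\sim N(0,\sigma^2P)$ and points $x_{ij}=\mu_i+z_{ij}$ for $j=1,\dots,m$. The cohorts are fixed in advance. The estimator knows $k,m,\sigma,\eta$ and sees the points of each cohort in uniformly random order.

We index points by $p,q$ and write $x_p=\mu_p+z_p$, where $\mu_p$ is the mean of the user who owns $p$. Distinct points of the same user are *siblings*.

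**Noise models.** A mean-zero vector $z$ is $\eta$-sub-Gaussian if $(\mathbb E|v^\top z|^j)^{1/j}\le\eta\sqrt j$ for all unit vectors $v$ and all $j\ge1$.

- *Gaussian noise.* The $z_{ij}$ are i.i.d. $N(0,\Sigma)$ and independent of the means. The matrix $\Sigma\preceq\eta^2I$ is unknown.
- *Sub-Gaussian noise.* The users are i.i.d., and each has a hidden type that determines its mean. Given the type, $z_{i1},\dots,z_{im}$ are independent, mean-zero and $\eta$-sub-Gaussian, with otherwise arbitrary laws.

The second model contains the first.

**Standard tools.** We use the following facts.

**Fact 2.1.** (a) If a symmetric matrix $M$ has range $\Gamma$ and $M\succeq bP$, then for symmetric $E$ the top-$k$ eigenspace of $M+E$ satisfies $\sin\theta\le2\|E\|/b$.

(b) If $Y_0\in\mathbb R^{d\times k}$ has columns in $\Gamma$ and smallest singular value at least $b$, then the column space of $Y_0+E$ satisfies $\sin\theta\le2\|E\|/b$.

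Part (a) is the Davis–Kahan theorem in the form of [9, Theorem 2.1]. For (b), if $|v|=1$ then $(Y_0+E)v$ has length at least $b-\|E\|$ and lies within $\|E\|$ of $\Gamma$. Whenever a formula fails to define a $k$-dimensional subspace, our estimators return an arbitrary one.

**Fact 2.2** ([9, Lemma C.2]). For independent mean-zero $1$-sub-Gaussian vectors $\xi_i\in\mathbb R^d$ and fixed weights $w_i\ge0$, it is likely that
$$\Big\|\sum_iw_i(\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top)\Big\|\lesssim\Big(d\sum_iw_i^2\Big)^{1/2}+d\max_iw_i.$$

## 3 Gaussian Noise

### 3.1 Two Spectral Estimators

The two lemmas here hold for sub-Gaussian noise and are proved in Appendix A.

The first estimator is ordinary PCA on a subsample. *Mark* each point independently with probability $1/2$. Let $V\in\mathbb R^{d\times k}$ contain orthonormal top eigenvectors of $\sum_{p\text{ marked}}x_px_p^\top$, chosen as a fixed function of that matrix. We call $V$ the *pilot*.

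**Lemma 3.1.** If $n\ge C$, it is likely that the column space of $V$ satisfies $\sin\theta\lesssim\epsilon_0+s^{-2}$.

The second estimator applies the statistic of [9] to whole cohorts:
$$A=\frac1G\sum_{g=1}^G\frac1{K_gm(m-1)}\sum_{p\ne q\text{ in cohort }g}x_px_q^\top.\tag{2}$$
Let $\bar A$ be the same expression with each $x_p$ replaced by $\mu_p$.

**Lemma 3.2.** Let $G\ge C$ and $\epsilon=\sqrt{d/(G\gamma)}$. It is likely that $\bar A\succeq\sigma^2P/2$ and $\|A-\bar A\|\lesssim\sigma^2(\epsilon+\epsilon^2)$. In that case the top-$k$ eigenspace of $A$ satisfies $\sin\theta\lesssim\epsilon$.

### 3.2 The Reflection Estimator

Rescale so that $\eta=1$, and put $a_p=V^\top x_p$. Let $S$ be the average of $x_px_p^\top$ over the unmarked points. Up to sampling error, $SV$ is a matrix with columns in $\Gamma$ plus the bias $\Sigma V$.

To estimate the bias, consider a smooth function $f:\mathbb R^k\to\mathbb R^k$ with bounded symmetric Jacobian $\nabla f$. For an unmarked point, Stein's identity gives
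$$\mathbb E[x_pf(a_p)^\top\mid\mu_p,V]=\mu_p\,\mathbb E[f(a_p)\mid\mu_p,V]^\top+\Sigma V\,\mathbb E[\nabla f(a_p)\mid\mu_p,V].\tag{3}$$
This determines $\Sigma V$ up to a matrix with columns in $\Gamma$. A fixed $f$ is of no use, however. Averaged over the population it returns $(\sigma^2P+\Sigma)V$, and subtracting this removes the signal along with the bias.

We therefore center $f$ at another data point and subtract the same function centered at that point's mirror image. Other users are equally likely to be near either center, whereas siblings favor the first.

Let $h$ be a large constant and $c_0\le1$ a small one, both fixed in the proof. For cohort $g$, define
$$\ell_g=\min\{c_0\sigma^2,\ \log(e+K_g/s^k)\},\qquad w_g(a)=\frac{\exp\big(\frac12\min\{|a|^2/\sigma^2,\ \ell_g\}\big)}{e+K_g/s^k}.$$
This weight favors the tails of the population, where users are less crowded. Let $\psi(y)=y\,e^{-|y|^2/(2h^2)}$ for $y\in\mathbb R^k$. For distinct unmarked points $p,q$ of cohort $g$, set
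$$f_{pq}=w_g(a_q)\big[\psi(a_p-a_q)-\psi(a_p+a_q)\big],\qquad D_{pq}=w_g(a_q)\big[\nabla\psi(a_p-a_q)-\nabla\psi(a_p+a_q)\big].$$
Summing over all such ordered pairs in all cohorts, let $Q=\sum x_pf_{pq}^\top$ and $J=\sum D_{pq}$. The *reflection estimator* is the column space of
$$Y=SV-QJ^{-1}.$$

**Theorem 3.3.** There is a constant $s_0=s_0(k)$ such that the following holds for Gaussian noise. If $s\ge s_0$, $n\ge C$ and $\epsilon_0\le s^{-2}$, then with probability at least $0.9$ the reflection estimator satisfies
$$\sin\theta\lesssim\epsilon_0+\epsilon_1.$$

The proof is in Appendix B. Its main difficulty is that a single cohort cannot be split into independent groups of users, so the pilot depends on the users that enter $Q$ and $J$. We use the fact that the pilot is unchanged when all points of one user are negated.

**Corollary 3.4.** Assume Gaussian noise and $n\ge C$. Suppose that at least one of $m\le d$, $s\ge s_0$ and $G\ge C$ holds. Then a polynomial-time estimator satisfies (1) with probability at least $0.9$.

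*Proof.* The case distinctions below involve only known parameters. If $\max\{\epsilon_0,\epsilon_1\}\ge s^{-2}$, use Lemma 3.1. Otherwise, if $s\ge s_0$, use Theorem 3.3.

In the remaining case $s<s_0$, so $N\asymp G$. If $G\ge C$, Lemma 3.2 gives error $O(\epsilon_1)$. If $G<C$ and $m\le d$, then $\gamma\le ms^2$ gives $\epsilon_1\gtrsim1$, and (1) is trivial. ∎

### 3.3 Lower Bound

**Theorem 3.5.** Let $n\ge k$, $d>k$ and $m\ge2$. Suppose an estimator satisfies $\Pr[\sin\theta\le t]\ge0.9$ for every $\Gamma$ and every Gaussian noise covariance $\Sigma\preceq\eta^2I$. Then
$$t\gtrsim\min\big\{1,\ \epsilon_0+\min\{s^{-2},\epsilon_1\}\big\}.$$

The hard instances tilt the subspace and adjust $\Sigma$ so that the law of a single point stays fixed. The information about the tilt then depends on how well a cohort predicts the location of a point's siblings, beyond what the point itself reveals. We isolate this question in a $k$-dimensional model. Put
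$$\rho=\frac{\sigma^2}{\sigma^2+\eta^2/4},\qquad\kappa=\frac{(m-1)\rho^2}{1+(m-2)\rho}.$$
Direct substitution gives
$$1-\kappa\ge1-\rho\ge\frac1{4s^2},\qquad\frac{m\kappa}{1-\kappa}=\frac{m(m-1)\rho^2}{(1-\rho)(1+(m-1)\rho)}\le16\gamma.\tag{4}$$

A *reduced cohort* is generated as follows. Draw a uniformly random partition $\Pi$ of $\{1,\dots,Km\}$ into blocks of size $m$. For $p$ in block $B$, set $a_p=\sqrt\rho\,\xi_B+\sqrt{1-\rho}\,\xi_p$, where all the $\xi$'s are independent $N(0,I_k)$. Write $\mathbf a=(a_p)_p$.

Let $\omega_p$ be the sum of the siblings of $p$, scaled to be $N(0,I_k)$. Given its siblings, $a_p\sim N(\sqrt\kappa\,\omega_p,(1-\kappa)I_k)$. Let $u_p$ be the first coordinate of $(\omega_p-\sqrt\kappa\,a_p)/\sqrt{1-\kappa}$. It is standard Gaussian and independent of $a_p$.

**Lemma 3.6.** Fix a position $p$ in a reduced cohort of $K$ users.

1. We have $\mathbb E\big[\mathbb E[u_p\mid\mathbf a]^2\big]\lesssim\nu(K)/K$.
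2. Any guess $\hat q=\hat q(\mathbf a)$ is a sibling of $p$ with probability $\lesssim\sqrt{\nu(K)/K}$.

Neither bound depends on $m$. We prove the lemma in Appendix C and deduce Theorem 3.5 from its first part in Appendix D. The second part limits linking attacks.

**Corollary 3.7.** Assume Gaussian noise with $\Sigma\succeq\eta^2I/4$. An attacker knows $\Gamma$ and $\Sigma$, sees the anonymous data, and is given a uniformly random point of a cohort of size $K$. The attacker finds a sibling of that point with probability $\lesssim\sqrt{\nu(K)/K}$.

*Proof.* When $\Sigma=\eta^2I/4$, the rescaled projections onto $\Gamma$ form a reduced cohort, and everything else the attacker sees is independent of it. A larger covariance can be simulated by adding independent noise to each point. Apply Lemma 3.6. ∎

## 4 Sub-Gaussian Noise

For general noise, Stein's identity fails and the population need not be symmetric. We replace the mirror image by a second cohort.

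Assume $G\ge3$ cohorts of size $K$, and let $G_0=\lfloor G/3\rfloor$. Compute the pilot $V$ from $G_0$ cohorts. Arrange $2G_0$ other cohorts in pairs $(\mathcal C,\mathcal C')$, and let $S$ now be the average of $x_px_p^\top$ over their points. With $r=C\eta\sqrt{\log(nm)}$, define
$$F_{pq}=\tfrac12(x_p-x_q)(x_p-x_q)^\top V\;\mathbf 1\{|V^\top(x_p-x_q)|\le r\},$$
$$T=\frac1{2G_0Km(m-1)}\sum_{(\mathcal C,\mathcal C')}\Big[\sum_{p\ne q\in\mathcal C}F_{pq}+\sum_{p\ne q\in\mathcal C'}F_{pq}-\frac{2(K-1)}K\sum_{p\in\mathcal C,\,q\in\mathcal C'}F_{pq}\Big].$$
The *contrast estimator* is the column space of $SV-T$. Pairs across cohorts contain no siblings. Subtracting them cancels, in expectation, the non-sibling pairs within cohorts.

**Theorem 4.1.** Assume sub-Gaussian noise, $n\ge C$, $m\le d$, and $G\ge3$ cohorts of equal size. There is a polynomial-time estimator that, with probability at least $0.9$, satisfies
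$$\sin\theta\lesssim\epsilon_0+\min\big\{s^{-2},\ \epsilon_1\log^{1+k/2}(nm)\big\}.$$

The proof is in Appendix E. By Theorem 3.5, the bound is optimal up to the logarithmic factor.

## References

[1] Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 2005.

[2] H. Bi, B. Schmitzer and T. D. Stier. Density estimation from batched broken random samples. arXiv:2602.09833.

[3] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. *SOSP*, 2017.

[4] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 2006.

[5] T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

[6] A. Deaton. Panel data from time series of cross-sections. *J. Econometrics*, 1985.

[7] M. DeGroot, P. Feder and P. Goel. Matchmaking. *Ann. Math. Statist.*, 1971.

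[8] M. DeGroot and P. Goel. Estimation of the correlation coefficient from a broken random sample. *Ann. Statist.*, 1980.

[9] J. Duchi, V. Feldman, L. Hu and K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. arXiv:2210.13497.

[10] V. Feldman, A. McMillan and K. Talwar. Hiding among the clones. *FOCS*, 2021.

[11] E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.*, 2009.

[12] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[13] S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited. arXiv:2503.14619.

[14] D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. *SODA*, 2022.

[15] X. Niu, L. Su, J. Xu and P. Yang. Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919.

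[16] B. Ripley. Modelling spatial patterns. *J. Roy. Statist. Soc. B*, 1977.

[17] C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] N. Vaswani and P. Narayanamurthy. Finite sample guarantees for PCA in non-isotropic and data-dependent noise. *Allerton*, 2017.

[20] H. Wang, Y. Wu, J. Xu and I. Yolou. Random graph matching in geometric models: The case of complete graphs. *COLT*, 2022.

## A Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Let $\mathcal P$ be either the set of marked points or the set of unmarked points. Chebyshev's inequality over the $n$ independent users makes it likely that
$$|\mathcal P|\ge\frac{nm}3,\qquad M_{\mathcal P}:=\frac1{|\mathcal P|}\sum_{p\in\mathcal P}\mu_p\mu_p^\top\succeq\frac{\sigma^2}2P.\tag{5}$$
Given the types and the marks, the noise vectors are independent and mean-zero. Hence $\mathbb E\|\sum_{p\in\mathcal P}z_p\mu_p^\top\|_F^2\lesssim nm\,d\eta^2\sigma^2$. The averaged cross term is therefore likely to have norm $\lesssim\sigma\eta\sqrt{d/(nm)}\le\sigma^2\epsilon_0$.

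By Fact 2.2, the average of $z_pz_p^\top$ is likely to have norm $\lesssim\eta^2(1+d/(nm))\le\eta^2+\sigma^2\epsilon_0^2$. Fact 2.1 gives
$$\sin\theta\lesssim\min\{1,\ \epsilon_0+\epsilon_0^2+\eta^2/\sigma^2\}\lesssim\epsilon_0+s^{-2}.\qquad∎$$

*Proof of Lemma 3.2.* Let $\bar\mu_g=K_g^{-1/2}\sum_{i\in g}\mu_i$. The matrix $\bar A$ is the average of the independent matrices
$$\frac m{m-1}\bar\mu_g\bar\mu_g^\top-\frac1{(m-1)K_g}\sum_{i\in g}\mu_i\mu_i^\top.$$
Each is supported on $\Gamma$, has mean $\sigma^2P$, and has second moment $O(\sigma^4)$. Chebyshev's inequality gives the first claim.

The terms $z_p(\sum_{q\ne p}\mu_q)^\top$ in (2) are orthogonal in $L^2$. In cohort $g$ there are $K_gm$ of them, each with second moment $\lesssim d\eta^2K_gm^2\sigma^2$. Their contribution to $A$ thus has second moment $\lesssim d\eta^2\sigma^2/(Gm)\le\sigma^4\epsilon^2$. The same holds for their transposes.

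The vectors $\bar z_g=(K_gm)^{-1/2}\sum_{p\in g}z_p$ are $O(\eta)$-sub-Gaussian given the types. The remaining part of $A-\bar A$ is
$$\sum_g\frac{\bar z_g\bar z_g^\top}{G(m-1)}-\sum_g\sum_{p\in g}\frac{z_pz_p^\top}{GK_gm(m-1)}.$$
The two sums have the same conditional mean. By Fact 2.2, each is likely to deviate from it by $\lesssim(\eta^2/m)(\sqrt{d/G}+d/G)\le\sigma^2(\epsilon+\epsilon^2)$. The last claim follows from Fact 2.1 and $\sin\theta\le1$. ∎

## B Proof of Theorem 3.3

Recall that $\eta=1$. We choose $h$ first, then $c_0$, and then $s_0$. Until $c_0$ is fixed, hidden constants do not depend on it. We take $s_0\ge2$ large enough that $c_0\sigma^2\ge1$. Then $\sigma\asymp s$ and $1\le\ell_g\le\sigma^2$.

By Lemma 3.1 and $\epsilon_0\le s^{-2}$, the event $\mathcal V=\{\sin\angle(V,\Gamma)\le1/s\}$ is likely once $s_0$ is large. Bounds involving $V$ are asserted on $\mathcal V$, and unconditional expectations involving $V$ include its indicator.

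Let $\mathcal F$ be generated by the means, the marks and the marked points. Given $\mathcal F$, the pilot is fixed and the unmarked noise vectors are i.i.d. $N(0,\Sigma)$. In particular, each $\zeta_p=V^\top z_p$ is Gaussian with covariance at most $I_k$.

**Step 1: the weights.** Since $w_g$ depends only on the norm of its argument, we may also apply it to vectors in $\Gamma$. We have $w_g(0)\le w_g\le1$, and $\log w_g$ is $1$-Lipschitz. For $\mu\in\Gamma$ we have $(1-s^{-2})|\mu|^2\le|V^\top\mu|^2\le|\mu|^2$. As $\ell_g\le s^2$, this gives
$$e^{-1-|\zeta_q|}\le\frac{w_g(a_q)}{w_g(\mu_q)}\le e^{1+|\zeta_q|}.\tag{6}$$
If $\phi_\sigma$ is the density of a mean on $\Gamma$, then
$$w_g(\mu)\phi_\sigma(\mu)\le w_g(0)\sigma^{-k}\lesssim1/K_g.\tag{7}$$
For $j=0,1,2$,
$$\mathbb E[|\mu|^jw_g(\mu)]=\frac{w_g(0)\sigma^j}{(2\pi)^{k/2}}\int_{\mathbb R^k}|y|^je^{-(|y|^2-\ell_g)_+/2}\,dy\asymp w_g(0)\sigma^j\ell_g^{(j+k)/2}.\tag{8}$$

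For user $i$ in cohort $g$, write $w_i=w_g(\mu_i)$, and let $N_0=\sum_i\mathbb Ew_i$. By (8), $N_0\asymp\sum_g\min\{K_g,s^k\}\ell_g^{k/2}$. It follows that
$$N_0\gtrsim\min\{n,s^k\},\qquad N_0\gtrsim c_0^{k/2}N,\qquad\sum_i\mathbb E[|\mu_i|^jw_i]\lesssim(\sqrt{c_0}\,\sigma^2)^jN_0.\tag{9}$$
In particular, we may assume that $N_0$ exceeds any given constant.

For users $i,i'$ of the same cohort, possibly equal, define
$$H_{ii'}=w_{i'}\big(e^{-|\mu_i-\mu_{i'}|}+e^{-|\mu_i+\mu_{i'}|}\big).$$
The Lipschitz property gives $H_{ii'}\le2w_i\le2$. For $i'\ne i$, (7) gives $\mathbb E[H_{ii'}\mid\mu_i]\lesssim1/K_g$. Therefore
$$\sum_{i'}\mathbb E[H_{ii'}^2\mid\mu_i]\lesssim w_i.\tag{10}$$

We have $|\psi(y)|+\|\nabla\psi(y)\|\lesssim e^{-2|y|}$ and $|a_p\pm a_q|\ge\frac12|\mu_p\pm\mu_q|-|\zeta_p|-|\zeta_q|$. If $p$ belongs to user $i$ and $q$ to user $i'$, these bounds and (6) yield
$$|f_{pq}|+\|D_{pq}\|\lesssim H_{ii'}\,e^{3|\zeta_p|+3|\zeta_q|}.\tag{11}$$
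Every fixed moment of the exponential factor is bounded given $\mathcal F$.

**Step 2: cancellation between users.** Write $Q=Q^\mu+\Sigma VJ+Z$, where
$$Q^\mu=\sum\mu_pf_{pq}^\top,\qquad Z=\sum\big(z_pf_{pq}^\top-\Sigma VD_{pq}\big).$$
For $X\in\{J,Q^\mu,Z\}$, let $X_{ii'}$ collect the terms in which $p$ belongs to user $i$ and $q$ to user $i'$.

Negating the mean and all noise vectors of one user preserves the joint law of the data and leaves $V$ unchanged. The vector $f_{pq}$ is even in $a_p$ and odd in $a_q$, while $D_{pq}$ is odd in each. So for $i\ne i'$, negating either user changes the sign of $X_{ii'}$. Given two different unordered pairs of users, some user lies in exactly one of them. The corresponding terms are therefore orthogonal, and
$$\mathbb E\Big\|\sum_{i\ne i'}X_{ii'}\Big\|_F^2\le2\sum_{i\ne i'}\mathbb E\|X_{ii'}\|_F^2.\tag{12}$$
The diagonal terms $X_{ii}$ are independent given $\mathcal F$.

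**Step 3: bounds on $Z$ and $Q^\mu$.** The matrix $D_{pq}$ is the Jacobian of $f_{pq}$ with respect to $a_p$, and it is symmetric. By Stein's identity in $z_p$, each summand of $Z$ has mean zero given $\mathcal F$. By (11) and Cauchy–Schwarz, its conditional second moment is $\lesssim dH_{ii'}^2$.

The sum $Z_{ii'}$ has at most $m^2$ summands. Each shares a point with at most $4m$ of them and is conditionally independent of the rest. Thus $\mathbb E[\|Z_{ii'}\|_F^2\mid\mathcal F]\lesssim m^3dH_{ii'}^2$. We sum using (10), with (12) for the off-diagonal terms and conditional independence for the diagonal ones. It is then likely that
$$\|Z\|\lesssim\sqrt{m^3dN_0}.\tag{13}$$

For $Q^\mu$, (9)–(12) give
$$\sum_i\mathbb E\|Q^\mu_{ii}\|\lesssim m^2\sqrt{c_0}\,\sigma^2N_0,\qquad\mathbb E\Big\|\sum_{i\ne i'}Q^\mu_{ii'}\Big\|_F^2\lesssim m^4c_0\sigma^4N_0.$$
Since $N_0\ge1$, it is likely that
$$\|Q^\mu\|\lesssim\sqrt{c_0}\,\sigma^2m^2N_0.\tag{14}$$

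**Step 4: $J$ is positive definite.** By (10)–(12) and the conditional independence of the $J_{ii}$, it is likely that
$$\Big\|J-\sum_i\mathbb E[J_{ii}\mid\mathcal F]\Big\|\lesssim m^2\sqrt{N_0}.$$
For siblings $p,q$ of user $i$, we have $a_p-a_q=\zeta_p-\zeta_q$. Also,
$$\nabla\psi(y)=\Big(I-\frac{yy^\top}{h^2}\Big)e^{-|y|^2/(2h^2)}\succeq\Big(1-\frac{3|y|^2}{2h^2}\Big)I.$$
By (6) and Jensen's inequality,
$$\mathbb E[w_g(a_q)\nabla\psi(a_p-a_q)\mid\mathcal F]\succeq w_i\Big(e^{-1-\sqrt k}-\frac3{2h^2}\mathbb E\big[e^{1+|\zeta_q|}|\zeta_p-\zeta_q|^2\mid\mathcal F\big]\Big)I.$$
Fix $h=h(k)$ so that the right side is at least $cw_iI$. As in (11), the reflected term has conditional mean of norm at most $Cw_ie^{-2|\mu_i|}$. If user $i$ has $m_i'$ unmarked points, we obtain
$$\mathbb E[J_{ii}\mid\mathcal F]\succeq m_i'(m_i'-1)\,w_i\,(c-Ce^{-2|\mu_i|})\,I.$$

The scalars on the right are independent across users, with variances $\lesssim m^4\mathbb Ew_i$. The count $m_i'$ is independent of $\mu_i$, and $\mathbb E[m_i'(m_i'-1)]=m(m-1)/4$. By (7), $\mathbb E[w_ie^{-2|\mu_i|}]\lesssim\sigma^{-k}\mathbb Ew_i$. For large $s_0$, the sum of these scalars therefore has mean $\gtrsim m^2N_0$ and standard deviation $\lesssim m^2\sqrt{N_0}$. As $N_0$ is large, it is likely that
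$$J\succeq c\,m^2N_0\,I.\tag{15}$$

**Step 5: conclusion.** Let $M=M_{\mathcal P}$ for the set $\mathcal P$ of unmarked points. Then $Y=Y_0+E$, where
$$Y_0=MV-Q^\mu J^{-1},\qquad E=(S-M-\Sigma)V-ZJ^{-1}.$$
The columns of $Y_0$ lie in $\Gamma$. By (5), the smallest singular value of $MV$ is at least $\sigma^2/4$. By (14) and (15), $\|Q^\mu J^{-1}\|\le C\sqrt{c_0}\,\sigma^2$. Fix $c_0$ so that this is at most $\sigma^2/8$.

The matrix $(S-M-\Sigma)V$ is the average over $\mathcal P$ of $(\mu_pz_p^\top+z_p\mu_p^\top+z_pz_p^\top-\Sigma)V$. Given $\mathcal F$, these terms are independent and mean-zero, with second moments $\lesssim d(1+|\mu_p|^2)$. The average is therefore likely to have norm $\lesssim\sigma\sqrt{d/(nm)}\le\sigma^2\epsilon_0$.

Finally, (9), (13), (15) and $\gamma\le m\sigma^2$ give
$$\|ZJ^{-1}\|\lesssim\sqrt{d/(mN)}\lesssim\sigma^2\epsilon_1.$$
Fact 2.1(b) completes the proof. ∎

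## C Proof of Lemma 3.6

Both claims are trivial for $K=1$, so let $K\ge2$. Let $\phi$ be the $N(0,I_k)$ density, and let $\mathsf p(\cdot\mid\omega)$ be the $N(\sqrt\kappa\,\omega,(1-\kappa)I_k)$ density. These satisfy $\phi(\omega)\mathsf p(a\mid\omega)=\phi(a)\mathsf p(\omega\mid a)$. Let $\mathsf g(\cdot\mid\omega,\omega')$ be the density of
$$N\Big(\sqrt\kappa\,\frac{\omega+\omega'}2,\ \Big(1-\frac\kappa2\Big)(1-\kappa)I_k\Big).$$

**Step 1: a swap identity.** Write $q\not\sim p$ if $q$ lies outside the block of $p$. For such $q$, let $\Pi^q$ be the partition obtained by exchanging $p$ and $q$. With $\mathbf a$ fixed, this exchanges $\omega_p$ and $\omega_q$. Define
$$r_q=\frac{\mathsf p(\omega_q\mid a_p)\,\mathsf g(a_q\mid\omega_p,\omega_q)}{\phi(\omega_q)\,\mathsf p(a_q\mid\omega_q)}.$$

The joint density of $(\Pi,\mathbf a)$ equals $\mathsf p(a_p\mid\omega_p)\mathsf p(a_q\mid\omega_q)$ times a factor that is the same for $\Pi$ and $\Pi^q$. Multiplying by $r_q$ gives that factor times
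$$\frac{\mathsf p(a_p\mid\omega_p)\,\mathsf p(a_p\mid\omega_q)\,\mathsf g(a_q\mid\omega_p,\omega_q)}{\phi(a_p)},$$
which is symmetric in $\omega_p$ and $\omega_q$. The swap is an involution on the partitions that separate $p$ and $q$. Hence, for any function $\chi$,
$$\mathbb E\Big[\sum_{q\not\sim p}r_q\big(\chi(\Pi,\mathbf a)-\chi(\Pi^q,\mathbf a)\big)\,\Big|\,\mathbf a\Big]=0.\tag{16}$$

Let $\mathcal B$ be generated by $\Pi$ and the points in the block of $p$. Given $\mathcal B$, the other $K-1$ blocks are i.i.d., and the denominator of $r_q$ is the density of $(\omega_q,a_q)$. So $r_q$ is a change of measure under which $\omega_q$ has density $\mathsf p(\cdot\mid a_p)$. Let $u_q'$ be the first coordinate of $(\omega_q-\sqrt\kappa\,a_p)/\sqrt{1-\kappa}$. Then
$$\mathbb E[r_q\mid\mathcal B]=1,\qquad\mathbb E[r_qu_q'\mid\mathcal B]=0.\tag{17}$$

**Step 2: second moments.** Define
$$\Lambda_0(a)=\mathbb E[r_q^2\mid\Pi,\,a_p=a],\qquad\Lambda(a)=\mathbb E[r_q^2(u_p-u_q')^2\mid\Pi,\,a_p=a].$$
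Substitute $\omega_p=\sqrt\kappa\,a+\sqrt{1-\kappa}\,v$ and $\omega_q=\sqrt\kappa\,a+\sqrt{1-\kappa}\,v'$. Put $\beta=\kappa/(2+\kappa)$ and $b=\sqrt{\kappa(1-\kappa)}\,a$. Completing squares gives
$$\int\frac{\mathsf g(y\mid\omega_p,\omega_q)^2}{\mathsf p(y\mid\omega_q)}\,dy=\frac{e^{\beta|v-v'|^2/2}}{(1-\kappa^2/4)^{k/2}},\qquad\frac{\mathsf p(\omega_q\mid a)}{\phi(\omega_q)}=\frac{e^{\kappa|a|^2/2+\langle b,v'\rangle-\kappa|v'|^2/2}}{(1-\kappa)^{k/2}}.$$
The quantity $\Lambda_0(a)$ is the mean of the product of these two expressions over independent $v,v'\sim N(0,I_k)$. For $\Lambda(a)$, insert the factor $(v_1-v_1')^2$.

In each coordinate, the resulting Gaussian integral has precision matrix
$$\begin{pmatrix}1-\beta&\beta\\\beta&1+\kappa-\beta\end{pmatrix},\quad\text{with determinant }1\text{ and inverse}\quad\begin{pmatrix}1+\kappa-\beta&-\beta\\-\beta&1-\beta\end{pmatrix}.$$
The linear term contributes the factor $e^{(1-\beta)|b|^2/2}$. Under the tilted law, $v_1-v_1'$ has mean $-b_1$ and variance $2+\kappa$. With $\lambda=(1-\kappa)(2-\kappa)/(2+\kappa)$, we conclude that
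$$\Lambda_0(a)=\frac{e^{(1-\lambda)|a|^2/2}}{[(1-\kappa)(1-\kappa^2/4)]^{k/2}},\qquad\Lambda(a)=(2+\kappa+b_1^2)\,\Lambda_0(a).$$

By (4), $\lambda\ge(1-\kappa)/3\ge1/(12s^2)$. Also $b_1^2\le3\lambda|a|^2$. Hence
$$\phi(a)\Lambda(a)\lesssim s^ke^{-|a|^2/(48s^2)}.\tag{18}$$
Let $R=\mathbb E\min\{1,\Lambda(a_p)/(K-1)\}$. Clearly $R\le1$, and integrating (18) gives $R\lesssim s^{2k}/K$. Using (18) only on the ball of radius $t$ gives $R\lesssim s^kt^k/K+e^{-t^2/4}$. Choose $t^2=4\log(e+K/s^k)$. The three bounds together yield
$$R\lesssim\nu(K)/K.\tag{19}$$

**Step 3: part 1.** Let
$$\Phi=\frac1{(K-1)m}\sum_{q\not\sim p}r_q(u_p-u_q').$$
Identity (16) with $\chi=u_p$ says that $\mathbb E[\Phi\mid\mathbf a]=0$. By (17), given $\mathcal B$, the variable $\Phi$ is an average of $K-1$ i.i.d. block averages with mean $u_p$. The second moment of a block average is at most that of a single term. Therefore
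$$\mathbb E\big[\mathbb E[u_p\mid\mathbf a]^2\mid a_p\big]\le\mathbb E[(u_p-\Phi)^2\mid a_p]\le\frac{\Lambda(a_p)}{K-1}.$$
The left side is also at most $\mathbb E[u_p^2\mid a_p]=1$. Averaging over $a_p$ and using (19) proves part 1.

**Step 4: part 2.** Let $\chi$ indicate that $\hat q(\mathbf a)$ is a sibling of $p$. For each block $B$ not containing $p$, let $r_B$ be the average of $r_q$ over $q\in B$. Let $\bar r$ be the average of the $r_B$.

We can have $\chi(\Pi^q,\mathbf a)=1$ only if $q$ lies in the block of $\hat q$. So (16) and $\max_Br_B\le(\sum_Br_B^2)^{1/2}$ give
$$\mathbb E[\chi\bar r\mid a_p]\le\frac{\mathbb E[\max_Br_B\mid a_p]}{K-1}\le\sqrt{\frac{\Lambda_0(a_p)}{K-1}}.$$
By (17), $\mathbb E[|\bar r-1|\mid a_p]$ obeys the same bound. Since $\chi\le\chi\bar r+|\bar r-1|$ and $\Lambda_0\le\Lambda$,
$$\mathbb E\chi\le2\,\mathbb E\min\Big\{1,\sqrt{\Lambda(a_p)/(K-1)}\Big\}\le2\sqrt R.$$
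Now apply (19). ∎

## D Proof of Theorem 3.5

Theorem 3.7 of [9] shows that even with known identities and noise $N(0,\eta^2I)$, success probability $0.9$ requires
$$t\gtrsim\min\Big\{1,\sqrt{\frac{d-k}{(n-k+1)\gamma}}\Big\}.$$
Since $d-k\ge d/(k+1)$, this gives $t\gtrsim\min\{1,\epsilon_0\}$. It remains to show $t\gtrsim\min\{s^{-2},\epsilon_1\}$.

**Step 1: Fisher information.** For $W\in\mathbb R^{d\times k}$ with orthonormal columns, let $\mathbb P_W$ be the law of the anonymous data $(y_p)$ with means $N(0,\rho WW^\top)$ and noise $N(0,I-\rho WW^\top)$. In each cohort, the vectors $a_p=W^\top y_p$ form a reduced cohort. The components orthogonal to $W$ are i.i.d. standard Gaussian and independent of $\mathbf a$.

The density of a cohort relative to the standard Gaussian measure is thus a smooth positive function $\mathcal L(\mathbf a)$ whose form does not depend on $W$. Differentiating the mixture over $\Pi$ gives
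$$\frac{\partial\log\mathcal L}{\partial a_{p,1}}=\mathbb E\Big[a_{p,1}-\frac{a_{p,1}-\sqrt\kappa\,\omega_{p,1}}{1-\kappa}\,\Big|\,\mathbf a\Big]=\sqrt{\frac\kappa{1-\kappa}}\;\mathbb E[u_p\mid\mathbf a].$$

Rotate the first column of $W$ at unit speed in a plane orthogonal to the other columns. Its velocity $\dot w$ is a unit vector orthogonal to $W$. At every point of the path, the score is
$$\sqrt{\frac\kappa{1-\kappa}}\sum_p\langle\dot w,y_p\rangle\,\mathbb E[u_p\mid\mathbf a].$$
The factors $\langle\dot w,y_p\rangle$ are i.i.d. standard Gaussian and independent of $\mathbf a$. By Lemma 3.6 and (4), the second moment of the score for all cohorts together is at most
$$C\frac\kappa{1-\kappa}\sum_gK_gm\cdot\frac{\nu(K_g)}{K_g}\le16C\gamma N=:\mathcal I.$$
Integrating the derivative of the density along the path shows that a rotation by angle $\Delta$ moves $\mathbb P_W$ by at most $\Delta\sqrt{\mathcal I}/2$ in total variation.

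**Step 2: the hard instances.** Choose $\alpha\in(0,\pi/4]$ with
$$\sin^2\alpha=\min\Big\{\frac{1-\rho}2,\ \frac{d-k}{10\,\mathcal I}\Big\}.$$
Let $v$ range over the vectors whose first $k$ coordinates vanish and whose other coordinates are $\pm1/\sqrt{d-k}$. Set
$$W_v=[\cos\alpha\,e_1+\sin\alpha\,v,\ e_2,\dots,e_k].$$
Changing one sign of $v$ rotates the first column by at most $\pi\sin\alpha/\sqrt{d-k}$. By Step 1, neighboring laws are within $1/2$ in total variation.

Let $\eta_0=\eta/2$. Multiply every point by the positive diagonal matrix $D$, the same for all $v$, given by
$$D_{11}^2=\eta_0^2+\frac{\sigma^2}{\cos^2\alpha},\qquad D_{jj}^2=\eta_0^2+\sigma^2\quad(2\le j\le k),\qquad D_{jj}^2=\eta_0^2\quad(j>k).$$
With $\varepsilon=\sqrt{1-\rho}\,\sin\alpha$, we have
$$\sqrt\rho\,DW_v=\sigma U_v,\qquad U_v=[\sqrt{1-\varepsilon^2}\,e_1+\varepsilon v,\ e_2,\dots,e_k].$$
The transformed means are $N(0,\sigma^2U_vU_v^\top)$, as the model requires.

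The transformed noise covariance is $\Sigma_v=D^2-\sigma^2U_vU_v^\top\succeq0$. It leaves $\mathrm{span}(e_1,v)$ invariant and equals $\eta_0^2I$ on the orthogonal complement. Its trace on that span is
$$2\eta_0^2+\sigma^2\tan^2\alpha\le2\eta_0^2+\sigma^2(1-\rho)\le3\eta_0^2.$$
Hence $\Sigma_v\preceq\eta^2I$, and every instance is admissible.

**Step 3: Assouad's argument.** Let $\mathrm{ham}(v,v')$ be the fraction of the $d-k$ signs on which $v$ and $v'$ differ. Since $\varepsilon^2\le1/2$, the first columns of $U_v$ and $U_{v'}$ have nonnegative inner product. Therefore
$$\sin\angle(U_v,U_{v'})\ge\varepsilon\sqrt{2\,\mathrm{ham}(v,v')}.$$
Choose $\hat v$ so that $U_{\hat v}$ is closest to the estimate. When $\sin\theta\le t$, the triangle inequality gives $\mathrm{ham}(\hat v,v)\le2t^2/\varepsilon^2$. Thus $\mathbb E\,\mathrm{ham}(\hat v,v)\le0.1+2t^2/\varepsilon^2$.

For uniformly random $v$, Step 2 implies that each sign is guessed wrongly with probability at least $\frac12(1-\frac12)=\frac14$ (see [18, Theorem 2.12]). It follows that $t\ge\varepsilon/4$. By (4), $\varepsilon\gtrsim\min\{s^{-2},\epsilon_1\}$. ∎

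## E Proof of Theorem 4.1

Put $L=\log(nm)$. If $s<s_0$, or if $\max\{\epsilon_0,\epsilon_1L^{1+k/2}\}\ge s^{-2}$, then Lemmas 3.1 and 3.2 give the result as in Corollary 3.4. Otherwise we use the contrast estimator. For large $s_0$, it is likely that $\sin\angle(V,\Gamma)\le1/2$. Condition on such a $V$. It is independent of the paired cohorts.

Write $T=T_0+T_1$, where $T_0$ collects the sibling pairs.

**Sibling pairs.** By a union bound and the choice of $r$, it is likely that every sibling pair satisfies $|V^\top(x_p-x_q)|\le r$. For one user,
$$\frac1m\sum_jx_{ij}x_{ij}^\top-\frac1{2m(m-1)}\sum_{j\ne j'}(x_{ij}-x_{ij'})(x_{ij}-x_{ij'})^\top=\frac1{m(m-1)}\sum_{j\ne j'}x_{ij}x_{ij'}^\top.$$
On that event, $SV-T_0=AV$, where $A$ is the matrix (2) with each of the $2G_0K\asymp n$ users in a cohort of its own. By Lemma 3.2, it is likely that $\bar AV$ has smallest singular value at least $\sigma^2/4$ and that $\|A-\bar A\|\lesssim\sigma^2\epsilon_0$.

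**Other pairs.** Let $\bar F_{ii'}$ be the average of $F_{pq}$ over the points $p$ of user $i$ and $q$ of user $i'$. Then
$$T_1=\frac m{2G_0K(m-1)}\sum_{(\mathcal C,\mathcal C')}\ \sum_{i\ne i'\in\mathcal C\cup\mathcal C'}c_{ii'}\bar F_{ii'},$$
where $c_{ii'}=1$ within a cohort and $c_{ii'}=-(K-1)/K$ across cohorts.

These coefficients are symmetric and have zero row sums. In the Hoeffding decomposition over the i.i.d. users, the constant term and all one-user terms therefore cancel. The remaining terms are orthogonal across unordered pairs of users, so
$$\mathbb E\|T_1\|_F^2\le\frac8{G_0}\,\mathbb E\|\bar F_{12}\|_F^2.\tag{20}$$

Condition on the types of users 1 and 2, and let $\delta=\mu_1-\mu_2$. If $|\delta|>4r$, the indicator in $F_{pq}$ can be nonzero only when $|V^\top(z_p-z_q)|\ge|\delta|/4$. Its conditional mean is thus at most
$$b(\delta)=\min\big\{1,\ \mathbf 1\{|\delta|\le4r\}+Ce^{-c|\delta|^2/\eta^2}\big\}.$$
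Cauchy–Schwarz gives
$$\|\mathbb E[F_{pq}\mid\text{types}]\|_F^2\lesssim r^2(|\delta|^2+\eta^2)\,b(\delta),\qquad\mathbb E[\|F_{pq}\|_F^2\mid\text{types}]\lesssim r^2(|\delta|^2+d\eta^2)\sqrt{b(\delta)}.$$
The first bound has no factor $d$: test against a unit vector to bound the spectral norm, and use that the matrix has $k$ columns.

Terms with disjoint indices are conditionally independent. The conditional variance of $\bar F_{12}$ is therefore at most $2/m$ times the second bound. The density of $\delta$ on $\Gamma$ is at most $\sigma^{-k}$, and $r\ge\eta$. Integrating over $\delta$ gives
$$\mathbb E\|\bar F_{12}\|_F^2\lesssim r^2\Big(r^2+\frac{d\eta^2}m\Big)\Big(\frac r\sigma\Big)^k\lesssim\frac{\eta^4dL^{2+k/2}}{ms^k},$$
where the last step uses $m\le d$.

Finally, $\gamma\le ms^2$ and $N\lesssim Gs^kL^{k/2}$. By (20), it is likely that $\|T_1\|\lesssim\sigma^2\epsilon_1L^{1+k/2}$. Applying Fact 2.1(b) to
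$$SV-T=\bar AV+(A-\bar A)V-T_1$$
proves the theorem. ∎
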